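# Universal Quantization and Infinitely Divisible Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal quantization communicates a sample from a uniform noise channel at a cost equal to the information transmitted. Agustsson and Theis (2020) showed that flexible encoders and decoders turn this channel into a hard quantizer. We ask which *noisy* channels it can be turned into without wasting bits. For channels with positive likelihoods, we prove that the mutual information is an achievable rate if and only if the channel is infinitely divisible in the sense of Le Cam. Encoders and decoders may be arbitrary and act on blocks of any length. The answer is the same for dithered lattices of any fixed dimension and for scale mixtures. Thus Gaussian noise can be simulated with vanishing overhead, whereas Laplace noise and bit flips cannot. Finally, we show that under squared error and perfect realism, universally quantized codes approach the optimal rate-distortion trade-off if and only if the source is Gaussian.

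## 1 Introduction

Most learned compression schemes are trained by passing the output of an encoder through additive uniform noise [2]. Agustsson and Theis [1] observed that universal quantization [22, 23] realizes this channel at test time. They also showed that soft rounding before and after the noise recovers hard quantization. With sufficiently flexible transforms, the uniform noise channel can therefore imitate any deterministic code.

Deterministic codes are not always enough. If reconstructions must follow the distribution of the data, codes with shared randomness do strictly better [19, 21]. The best such codes communicate a sample from a suitable channel. The uniform noise channel comes with unlimited shared randomness, so one might expect flexible transforms to imitate these codes as well. However, the encoder computes its coefficients without seeing the noise, and different coefficients receive independent noise.

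In this paper we determine when these restrictions cost bits. In Section 3, we show that they cost nothing if one use of the target channel can be split into arbitrarily many independent uses of a weaker channel. In Section 4, we show that for channels with positive likelihoods this condition is also necessary. The converse is our main contribution, and it holds however large or irregular the transforms are. In Section 5, we classify smooth additive noise channels and identify the sources which can be compressed optimally with perfect realism.

## 2 Related work

With unrestricted shared randomness, every memoryless channel can be simulated at its mutual information [3, 15]. Cuff [6] determined the cost of limiting the *amount* of shared randomness. We leave the amount unlimited and restrict how it is used. Our problem is an instance of simulating one channel with another, for which Haddadpour et al. [9] gave inner and outer bounds.

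Several papers use dithered quantizers to produce non-uniform noise. Random scales and offsets give Gaussian and other unimodal noise [1, 10]. For Gaussian noise, Kobus et al. [12] bounded the overhead of random scaling by 0.521 bits per dimension. Using random rotations and approximate simulation, they lowered the bound to 0.255 bits for scalar quantizers and 0.084 bits for the Leech lattice. Lei et al. [14] reached the Gaussian rate-distortion-perception function [4] with lattices whose dimension tends to infinity. We obtain vanishing overhead with scalar quantizers, although our construction is not computationally efficient.

Ozyilkan et al. [17] replaced uniform noise with binary channels, citing the smoothness of learned transforms and the lack of shaping gain. The limitation we prove persists when transforms are discontinuous and can perform vector quantization. We are not aware of an earlier characterization at this level of generality.

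Infinitely divisible experiments, their description by log-likelihood ratios, and Poissonization come from Le Cam's theory [11, 13]. Our construction combines Poissonization with the strong functional representation lemma of Li and El Gamal [15]. The idea of letting erasures choose what a receiver learns, unknown to the sender, appears in cryptography with one-way communication [8].

## 3 Simulation without overhead

Let $X\sim P_X$ and let $Y\sim W_X$ be the output of a target channel $W$. Both take values in Polish spaces. We write $P$ for their joint distribution and assume that $I=I[X,Y]$ is finite. The channel is *positive* if, for almost every $x$,

$$W_x(dy)=e^{\imath(x,y)}P_Y(dy)$$

with a measurable, real-valued $\imath$. Informally, no output rules out any input.

### 3.1 Codes for the uniform noise channel

Fix a dimension $p$ and the distribution of a random convex body $S\subset\mathbb R^p$, that is, a compact convex set with nonempty interior. Given $S$, let $U$ be uniform on $S$. The *uniform noise channel* is

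$$v\mapsto (v+U,\;S).$$

The usual channel has $S=[-0.5,0.5]$. Voronoi cells and randomly scaled intervals give the two generalizations in [1, Appendix C].

A *code* of block length $n$ encodes $X^n\sim P_X^{\otimes n}$ into coefficients $V=(V_1,\dots,V_D)$ with $V_l\in\mathbb R^p$. Each coefficient passes through an independent copy of the channel. A decoder maps the result $Z=(Z_1,\dots,Z_D)$ to $\hat Y^n$. The number $D$ is arbitrary, and both transforms are arbitrary measurable maps which may use private randomness. We define

$$\text{rate}=\tfrac1n I[V,Z],\qquad \text{error}=D_{\rm TV}\big[P_{X^n\hat Y^n},P^{\otimes n}\big].$$

For intervals, lattices and scale mixtures, $I[V,Z]$ is the entropy of the quantization indices given the shared randomness [1, 22]. It is thus the coding cost under the best possible entropy model.

Let $R^*$ be the smallest limiting rate of a sequence of codes whose errors tend to zero. Then $R^*\ge I$ (Appendix A), and we call $R^*-I$ the *overhead*.

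### 3.2 Infinitely divisible channels

The channel $W$ is *infinitely divisible* if for every $m$ there are a channel $Q$ and Markov kernels $\kappa,\kappa'$ such that

$$Q_x^{\otimes m}\kappa=W_x,\qquad W_x\kappa'=Q_x^{\otimes m}\qquad\text{for almost every }x. \tag{1}$$

That is, one observation through $W$ and $m$ independent observations through $Q$ can be converted into each other without knowing $x$.

For Gaussian noise, $Q$ adds noise with $m$ times the covariance, and the average of the observations is a sufficient statistic. Poisson counts with mean $x$ and multiplicative gamma noise are further examples. The property differs from infinite divisibility of the noise distribution, as Laplace noise will show.

**Theorem 1.** *Fix any uniform noise channel. For a positive target channel with $I<\infty$, the following are equivalent.*

*(a) $R^*=I$.*

*(b) $W$ is infinitely divisible.*

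*(c) For every $r$ and $P_X^{\otimes(r+1)}$-almost every $(x_0,\dots,x_r)$, the vector*

$$\Lambda(Y)=\big(\imath(x_j,Y)-\imath(x_0,Y)\big)_{j=1}^r,\qquad Y\sim W_{x_0}, \tag{2}$$

*has an infinitely divisible distribution on $\mathbb R^r$.*

Conditions (b) and (c) do not involve $S$. Hence neither lattices nor random scales enlarge the class of positive channels which can be simulated without overhead. Theorem 2 below gives (b)⇒(a), Theorem 3 gives (a)⇒(c), and Appendix D gives (c)⇒(b).

### 3.3 Simulating a Poisson process with uniform noise

A coefficient which takes one of two nearby values sees an erasure channel. Its value is revealed with a small probability, and otherwise nothing is learned. The encoder can thus answer a large number of yes-or-no questions about its input and leave it to the noise to deliver a few of the answers.

We choose the questions so that each delivered "yes" yields a sample from $Q$ for the entire block. The number of samples is approximately Poisson, and surplus samples are paid for. If $m$ is large, the surplus needed to receive at least $m$ samples is a small fraction of $m$.

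**Theorem 2.** *Let $W$ be infinitely divisible, not necessarily positive, with $I<\infty$. There are codes of block length $n$ with deterministic encoders, error $O(1/n)$, and rate at most $I+O(n^{-1/3}\log n)$.*

The proof is in Appendix B.

## 4 Simulation with overhead

### 4.1 Why divisibility is necessary

We prove the converse under a weaker requirement than vanishing error, which will be useful in Section 5.2. Let $T$ be uniform on $\{1,\dots,n\}$ and independent of everything else.

**Theorem 3.** *Let $W$ be positive with $I<\infty$. Suppose that a sequence of codes satisfies*

1. *$\hat Y^n\sim P_Y^{\otimes n}$,*
2. *$(X_T,\hat Y_T)$ converges in distribution to $P$,*
3. *$\limsup\,\mathrm{rate}\le I$.*

*Then condition (c) of Theorem 1 holds.*

Codes with vanishing error can be made to satisfy the first two conditions. We follow the decoder by a maximal coupling of its output distribution with $P_Y^{\otimes n}$ (cf. [21]). This preserves the rate and at most doubles the error. Theorem 3 therefore gives (a)⇒(c).

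The idea of the proof (Appendix C) is to send the same coefficients through the channel several times. If the code wastes no information, the reconstructions behave like independent outputs of $W$, and their log-likelihoods add. On the other hand, each noisy coefficient only confines its input to a set, and repeated observations intersect these sets. Noise far from the boundary of $S$ is soon made redundant by other observations.

A redundant observation cannot contribute to a sum, so the log-likelihood is produced by rare events near the boundary. These events can be divided among $m$ identical parts, which divides the log-likelihood as well.

### 4.2 Removing the overhead

Both restrictions of our model are needed for the converse. Suppose the encoder sees one noisy coefficient before computing the others, as in the soft-rounded hyperprior model of [1]. A constant first coefficient then supplies ordinary shared randomness for free.

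It also suffices to give up the independence of the dither, as Choi et al. [5] did.

**Proposition 1.** *If all scalar coefficients are quantized with the same dither $U$, every channel with $I<\infty$ can be simulated in one shot with arbitrarily small error. The indices $K$ satisfy $H[K\mid U]\le I+\log(I+1)+4$.*

Applied to blocks, this gives vanishing overhead for every such channel. The proof is at the end of Appendix B.

## 5 Consequences

### 5.1 Channels

A bounded infinitely divisible random variable is constant [18]. A constant log-likelihood ratio means that the two inputs have the same output distribution. Condition (c) with $r=1$ thus gives the following.

**Corollary 1.** *Let $W$ be positive with $0<I<\infty$. If $\imath(x,y)-\imath(x',y)$ is bounded in $y$ for almost every $(x,x')$, then $R^*>I$.*

This covers every informative finite channel without zero transition probabilities, including the binary symmetric channel. It also covers Laplace, logistic and Cauchy noise, and every informative mechanism with pure local differential privacy.

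For smooth additive noise we obtain a complete list (Appendix E).

**Corollary 2.** *Let $Y=X+N$ on $\mathbb R$ with $N$ independent of $X$ and $I<\infty$. Suppose $X$ has a density and $N$ has a positive, real-analytic density. Then $R^*=I$ if and only if $N$ is Gaussian or $e^{cN}$ has a gamma distribution for some $c\ne0$.*

These are the location families which are also one-parameter exponential families [7].

### 5.2 Perfect realism

A code has *perfect realism* if $\hat Y^n\sim P_X^{\otimes n}$. For a distortion $d$ and $\lambda>0$, its loss is

$$\text{rate}+\lambda\,\mathbb E[d(X_T,\hat Y_T)].$$

With unrestricted shared randomness, the infimum of the loss is [15, 20]

$$\mathcal L_\lambda=\min_{P_Y=P_X}\; I[X,Y]+\lambda\,\mathbb E[d(X,Y)]. \tag{3}$$

We say that universal quantization is *optimal* if the codes of Section 3.1 with perfect realism have the same infimum.

**Theorem 4.** *Fix any uniform noise channel and any $\lambda>0$.*

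*(i) For squared error and a source on $\mathbb R^q$ with finite second moment, universal quantization is optimal if and only if the source is Gaussian (possibly degenerate).*

*(ii) If $d$ is the metric of the source space and is integrable under $P_X\otimes P_X$, it is optimal if and only if the source is constant.*

The proof is in Appendix F. In particular, every non-constant bounded source, such as a distribution over images, has a strictly positive gap under squared error at every $\lambda$. Without the realism constraint there is no such gap, since the channel can imitate any vector quantizer.

## 6 Conclusion

Flexible transforms let the uniform noise channel imitate every deterministic code. Among positive channels, those it can imitate without overhead are exactly the infinitely divisible ones. Where the overhead is positive, larger transforms cannot remove it, but a change in how the dither is used can.

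Our converse uses compactness and gives no numerical value for the overhead. Our construction needs a very large number of coefficients and a joint entropy model. For channels which are not positive we have only a sufficient condition. A formula for $R^*$ remains open even for the binary symmetric channel.

## Broader Impact

This work is theoretical. It may inform the choice of noise in generative compression and in private data collection. Theorem 2 controls the average total variation error, which by itself does not preserve worst-case privacy guarantees.

## Appendix A: Notation and standard facts

Logarithms are natural, $\Rightarrow$ between random variables denotes convergence in distribution, and $A-B-C$ denotes a Markov chain. We use three standard facts.

**(F1)** Kullback–Leibler divergence and mutual information are lower semicontinuous under weak convergence.

**(F2)** If $A_1,\dots,A_n$ are i.i.d., then $I[A_T,(\Sigma,T)]\le\frac1nI[A^n,\Sigma]$. For any $B^n$ and $\mu$, we have $D_{\rm KL}[P_{B^n}\,\|\,\mu^{\otimes n}]\ge nD_{\rm KL}[P_{B_T}\,\|\,\mu]$.

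**(F3)** If $A$ is independent of $(B,C)$ given $\Omega$, then $I[\Omega,A\mid B,C]\le I[\Omega,A\mid B]$.

By (F2) and data processing, the rate of any code is at least $I[X_T,\hat Y_T]$. With (F1), this gives $R^*\ge I$.

## Appendix B: The Poisson construction

We first construct a code of block length one. Fix an integer $m\ge1$, a real $t\ge m$, and $\delta>0$. Let $Q$ and $\kappa$ be as in (1).

**Finite inputs.** Discard the null set on which (1) or $W_x\ll P_Y$ fails. Since $L^1(P_Y)$ is separable, the remaining inputs have a finite measurable partition with the following property. One part has probability at most $\delta$, and on every other part $W_x$ varies by at most $\delta$ in total variation.

In each part of positive probability, pick a point at which $D_{\rm KL}[W_x\|P_Y]$ is at most its average over the part. Replacing $X$ by this point adds at most $2\delta$ to the error and leaves the mutual information at most $I$. We may therefore assume that $X$ takes finitely many values.

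**Cells.** Let $A\sim Q_X$. By the strong functional representation lemma [15], we can write $A=\phi(X,\Theta)$ with $\Theta$ independent of $X$ and

$$H[A\mid\Theta]\le I[X,A]+\log(I[X,A]+1)+4.$$

Put $\gamma=\log(I+1)+4$ and $C=\{x:\phi(x,\Theta)=A\}$. Let $\nu(c)$ be the probability that the nonempty set $c$ is a level set of $\phi(\cdot,\Theta)$. Then

$$\Pr(C=c\mid X=x)=\nu(c)\mathbf 1\{x\in c\}.$$

The posterior of $X$ given $(\Theta,A)$ is $P_X(\cdot\mid C)$. Hence $X-C-A$ and $I[X,C]=H[A\mid\Theta]$, so that $I[X,C\mid A]\le\gamma$.

For $k$ conditionally independent copies of $(C,A)$, the chain rule and (F3) give

$$I[X,C^k]\le I[X,A^k]+k\gamma\le\max(1,k/m)\,I+k\gamma. \tag{4}$$

The last step uses that $I[X,A^k]$ is nondecreasing and concave in $k$, vanishes at $k=0$, and is at most $I$ at $k=m$.

**Erasures.** Restrict a coefficient to $\{0,v\}$. An output either identifies the input or has the same density under both inputs. For either input, identification has probability

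$$\theta(v)=1-\mathbb E\big[\,|S\cap(S+v)|/|S|\,\big],$$

where $|\cdot|$ is volume. This function is continuous, vanishes at $0$, and tends to $1$ at infinity.

Take an integer $M>t$. For each $c$, choose $v_c$ with $\theta(v_c)=t\nu(c)/M$ and send $M$ coefficients equal to $v_c\mathbf 1\{X\in c\}$. Let $N_c$ and $N_c'$ count those which reveal $X\in c$ and $X\notin c$, respectively. These counts are sufficient for $X$.

As $M\to\infty$, their law given $X=x$ converges in total variation to that of independent Poisson variables with means

$$t\nu(c)\mathbf 1\{x\in c\}\quad\text{and}\quad t\nu(c)\mathbf 1\{x\notin c\}.$$

Mutual information with a finite input is continuous in total variation. For large $M$, we may thus compute with Poisson counts at a cost of $\delta$ in both rate and error.

**Decoder and rate.** The vector $(N_c)_c$ is the histogram of $N$ conditionally independent copies of $C$, where $N\sim\mathrm{Poisson}(t)$ is independent of $X$. If $N\ge m$, the decoder selects $m$ of them at random, draws $A$ given $C$ for each, and applies $\kappa$. The result has law $W_X$. Otherwise it outputs anything.

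To bound the information in $(N_c')_c$, compare its conditional law with independent $\mathrm{Poisson}(t\nu(c))$ variables. The divergence is $\sum_{c\ni x}t\nu(c)=t$, so $I[X,(N_c')_c]\le t$. Using (F3), (4), and $\mathbb E[(N-m)_+]\le t-m+\sqrt t$, we obtain

$$\text{rate}\le I+\frac{t-m+\sqrt t}{m}\,I+t(\gamma+1)+\delta.$$

The Poisson tail bound gives

$$\text{error}\le e^{-(t-m)^2/(2t)}+3\delta.$$

The channel on blocks of length $n$ is infinitely divisible and has information $nI$. Apply the two bounds to it with $m=\lceil n^{2/3}\rceil$, $t=m+\sqrt m\log n$, and $\delta=1/n$. Dividing the rate by $n$ proves Theorem 2. ∎

**Proof of Proposition 1.** Reduce to finite inputs as above and take $A=Y$. The level sets of $\phi(\cdot,\Theta)$ form one of finitely many partitions $\mathcal C_1,\dots,\mathcal C_r$. Write their probabilities as $a_s-a_{s-1}$, where $0=a_0<\dots<a_r=1$.

For each $s$ and $c\in\mathcal C_s$, use a coefficient $V_{s,c}$ equal to $a_s$ if $X\in c$ and to $a_{s-1}$ otherwise. Up to a constant shift, the indices are $\lfloor V_{s,c}-U\rfloor$ with a single $U$ uniform on $(0,1)$.

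When $a_{s-1}<U<a_s$, only the indices belonging to $s$ depend on $X$, and they reveal exactly its cell in $\mathcal C_s$. The decoder thus obtains $C$ and can draw $Y$. The cost is $H[K\mid U]=H[Y\mid\Theta]\le I+\gamma$. ∎

## Appendix C: Necessity of infinite divisibility

We begin with a lemma on statistics which capture almost all of the information.

**Lemma 1.** *Let $A_i-\Sigma_i-B_i$ be Markov chains with $(A_i,B_i)\Rightarrow(A,B)$ in Polish spaces and $\limsup_i I[A_i,\Sigma_i]\le I[A,B]<\infty$. Let $\pi_i$ be the conditional law of $A_i$ given $\Sigma_i$. Then $(\pi_i,B_i)\Rightarrow(P_{A\mid B},B)$.*

*Proof.* The random measures $\pi_i$ are tight because their means are. Let $(A,\pi,B)$ be a subsequential limit. For bounded continuous $g$ and $h$, the identity

$$\mathbb E[g(A_i)h(\pi_i,B_i)]=\mathbb E\Big[h(\pi_i,B_i)\int g\,d\pi_i\Big]$$

passes to the limit. So $\pi$ is the conditional law of $A$ given $(\pi,B)$. By (F1) and data processing, $I[A,(\pi,B)]\le I[A,B]$. Hence $I[A,\pi\mid B]=0$ and $\pi=P_{A\mid B}$. ∎

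From now on, fix a sequence of codes as in Theorem 3. Put $\Omega=(X^n,V)$, so that $I[\Omega,Z]=I[V,Z]$.

### C.1 Seeds

The inputs compatible with the output $(v+U,S)$ form the set $v+G$, where $G=U-S$. This set contains the ball about $0$ of radius $\varrho=\operatorname{dist}(U,\partial S)$, and $\varrho>0$ almost surely.

We generate $(S,U)$ from a single *seed* $\xi$, uniform on $(0,1)$. Split $(0,1)$ into consecutive intervals of lengths $\Pr(\lceil1/\varrho\rceil=j)$, for $j=1,2,\dots$. On the $j$th interval, use a measurable map which generates $(S,U)$ conditionally on $\lceil1/\varrho\rceil=j$. Write $G(\xi)$ for the resulting set. It has two properties.

**(G1)** For each $\epsilon>0$, some ball about $0$ of positive radius lies in $G(u)$ for all $u\le1-\epsilon$.

**(G2)** For independent seeds $\beta_1,\beta_2,\dots$, the diameter of $\bigcap_{j\le k}G(\beta_j)$ tends to zero almost surely.

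The first holds by construction. For the second, note that any $v\ne0$ lies outside $G$ with positive probability, since $S$ is bounded. As $G$ is closed, it misses some fixed open ball about $v$ with positive probability. Countably many such balls cover $\mathbb R^p\setminus\{0\}$, and almost surely each is missed by some $G(\beta_j)$. The compact intersections therefore decrease to $\{0\}$.

Now consider a countable family $(\xi^\alpha)$ of jointly distributed seeds. Given a code, draw an independent copy of the whole family for each of its $D$ coefficients, independently of $\Omega$. For each $\alpha$, this produces a channel output $Z^\alpha$ from the same $V$. Decode these outputs with independent private randomness.

Along our sequence of codes, the laws of $(X_T,(\hat Y_T^\alpha)_\alpha)$ are tight, since their marginals are fixed. We call any subsequential limit $(X,(Y^\alpha)_\alpha)$ a *limit* of the family. In a limit, define

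$$L(\xi^\alpha)=\imath(\,\cdot\,,Y^\alpha),$$

viewed in the vector space of real measurable functions modulo those which are $P_X$-almost everywhere constant. Positivity of $W$ is what allows us to subtract these functions.

An identity between such terms is said to *hold* if it is true almost surely in every limit. A limit of a subfamily extends to a limit of the whole family along a further subsequence. Thus, whether an identity holds depends only on the joint law of the seeds appearing in it, and we may add auxiliary seeds to prove it.

### C.2 Log-likelihoods add

**Lemma 2.** *(i) If $\xi^1,\dots,\xi^k$ are independent, then in every limit $Y^1,\dots,Y^k$ are i.i.d. with law $W_X$ given $X$.*

*(ii) Suppose $(\xi^1,\dots,\xi^k)$ and $(\eta^1,\dots,\eta^k)$ are each independent tuples of seeds, and $\bigcap_jG(\xi^j)=\bigcap_jG(\eta^j)$ almost surely. Then $\sum_jL(\xi^j)=\sum_jL(\eta^j)$ holds.*

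*Proof.* (i) Since $\hat Y^n$ is i.i.d., (F2) shows that $I[\hat Y_T,(\Omega,T)]$ is at most the rate. Apply Lemma 1 to $\hat Y_T-(\Omega,T)-X_T$. The conditional law $\omega$ of $\hat Y_T$ given $(\Omega,T)$ satisfies $(\omega,X_T)\Rightarrow(W_X,X)$. Given $(\Omega,T)$, the variables $\hat Y_T^j$ are i.i.d. with law $\omega$. The claim follows by testing against products of bounded continuous functions.

(ii) Write $Z^{1:k}=(Z^1,\dots,Z^k)$. By conditional independence, data processing, and (F2),

$$
\begin{aligned}
\tfrac1nI[\Omega,Z^{1:k}]&=\tfrac knI[\Omega,Z]-\tfrac1nD_{\rm KL}\big[P_{Z^{1:k}}\,\|\,P_Z^{\otimes k}\big]\\
&\le\tfrac knI[\Omega,Z]-D_{\rm KL}\big[P_{\hat Y_T^{1:k}}\,\|\,P_Y^{\otimes k}\big].
\end{aligned}
$$

By (i) and (F1), the upper limit of the right side is at most

$$kI-D_{\rm KL}\big[P_{Y^{1:k}}\,\|\,P_Y^{\otimes k}\big]=I[X,Y^{1:k}].$$

By (F2), Lemma 1 now applies to $X_T-(Z^{1:k},T)-\hat Y_T^{1:k}$. Jointly with $\hat Y_T^{1:k}$, the posterior of $X_T$ given $(Z^{1:k},T)$ converges to the measure proportional to

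$$\exp\Big(\sum_j\imath(x,Y^j)\Big)P_X(dx). \tag{5}$$

For each code, Bayes' rule gives the posterior of $\Omega$ as its prior conditioned on every coefficient being compatible with all $k$ observations. For coefficient $l$, the compatible set is $V_l+\bigcap_jG(\xi^j_l)$. The two tuples therefore give the same posterior almost surely.

Pass to a further subsequence on which this common posterior converges jointly with both tuples of reconstructions. The two measures (5) then coincide almost surely, which is the claim. ∎

### C.3 Rare changes have little effect

**Lemma 3.** *Let $F$ be an event of probability $\epsilon$. Suppose the seeds $\xi$ and $\xi'$ are each independent of $F$ and agree outside $F$. Then every limit $(X,Y,Y')$ satisfies*

$$\mathbb E\,D_{\rm TV}\big[P_{X\mid Y},P_{X\mid Y'}\big]\le\sqrt{8\epsilon I}.$$

*Proof.* Let $\xi^\dagger$ be a fresh independent seed on $F$ and equal $\xi$ outside $F$. Let $J$ be the set of coefficients for which $F$ occurs. It is independent of $(\Omega,Z)$. For each fixed value of $J$, (F3) and the chain rule give

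$$I[\Omega,Z^\dagger\mid Z]\le I[\Omega,Z_J^\dagger\mid Z_{J^c}]=I[\Omega,Z_J\mid Z_{J^c}]\le\sum_{l\in J}I[\Omega,Z_l\mid Z_{<l}].$$

Averaging over $J$ yields $I[\Omega,(Z,Z^\dagger)]\le(1+\epsilon)I[\Omega,Z]$. By (F1) and (F2), every limit has $I[X,(Y,Y^\dagger)]\le(1+\epsilon)I$. Hence both $I[X,Y^\dagger\mid Y]$ and $I[X,Y\mid Y^\dagger]$ are at most $\epsilon I$.

By the inequalities of Pinsker and Jensen, $P_{X\mid Y}$ and $P_{X\mid Y^\dagger}$ are each within expected distance $\sqrt{\epsilon I/2}$ of $P_{X\mid Y,Y^\dagger}$. The same argument applies to $(\xi',\xi^\dagger)$. Adding the four distances proves the lemma. ∎

### C.4 Only the larger seed matters

**Lemma 4.** *Let $(\xi_1,\xi_2)$ and $(\xi_1',\xi_2')$ each be an independent pair of seeds, with the same maximum almost surely. Then*

$$L(\xi_1)+L(\xi_2)=L(\xi_1')+L(\xi_2')$$

*holds.*

*Proof.* First let $\xi,\xi_0,\zeta$ be independent seeds. Set $\tilde\xi=\xi$ if $\xi>\xi_0$, and $\tilde\xi=\zeta\xi_0$ otherwise. Given $\xi_0$, this variable is uniform. We claim that

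$$L(\tilde\xi)=L(\xi). \tag{6}$$

Fix $\epsilon>0$ and a ball $B$ from (G1). By (G2), we can add independent seeds $\beta_1,\dots,\beta_k$ such that the event

$$F=\{\xi_0>1-\epsilon\}\cup\Big\{\bigcap_jG(\beta_j)\not\subset B\Big\}$$

has probability at most $2\epsilon$. Let $\xi^\circ$ equal $\xi$ on $F$ and $\tilde\xi$ outside $F$. Each of $\xi$, $\tilde\xi$ and $\xi^\circ$ is uniform given $(\xi_0,\beta_1,\dots,\beta_k)$.

If $\xi\ne\xi^\circ$, then $F$ does not occur and both seeds are at most $\xi_0\le1-\epsilon$. In that case $G(\xi)$ and $G(\xi^\circ)$ both contain $B$, and hence contain $\bigcap_jG(\beta_j)$. Lemma 2(ii) therefore gives

$$L(\xi)+\sum_jL(\beta_j)=L(\xi^\circ)+\sum_jL(\beta_j).$$

Cancelling, we get $L(\xi)=L(\xi^\circ)$, that is, $P_{X\mid Y}=P_{X\mid Y^\circ}$. Lemma 3 applies to $\xi^\circ$ and $\tilde\xi$. So every limit of $(\xi,\tilde\xi)$ satisfies

$$\mathbb E\,D_{\rm TV}\big[P_{X\mid Y},P_{X\mid\tilde Y}\big]\le4\sqrt{\epsilon I}.$$

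Since $\epsilon$ was arbitrary, (6) follows.

Now let $M$ be the common maximum of the two pairs, and let $\zeta$ be an independent seed. In each pair, replace the smaller entry by $\zeta M$. Each new pair is again an independent pair of seeds. Each of the four seeds is related to its new version as $\xi$ is to $\tilde\xi$, with its partner in the role of $\xi_0$. By (6), none of the four terms changes. Both new pairs consist of $M$ and $\zeta M$ in some order, so Lemma 2(ii) shows that their sums agree. ∎

### C.5 Proof of Theorem 3

Fix $m\ge2$. Let $\sigma_1,\sigma_2,\dots$ be i.i.d. with $\Pr(\sigma_a\le u)=u^{1/m}$ on $(0,1)$. For each $m$-element set $E\subset\mathbb N$, the variable

$$\xi^E=\max_{a\in E}\sigma_a$$

is a seed, and disjoint sets give independent seeds. Fix one limit $(X,(Y^E)_E)$ of this family. Its law is invariant under finite permutations of $\mathbb N$, because this is true for each code.

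By Lemma 4, for disjoint $E$ and $E'$, the sum $L(\xi^E)+L(\xi^{E'})$ depends only on $E\cup E'$. By Fubini's theorem, for almost every $(x_0,\dots,x_r)$ the same is true almost surely of the vectors $\Lambda^E=\Lambda(Y^E)$, with $\Lambda$ the function in (2). Fix such a tuple.

For $a\ne b$ and an $(m-1)$-element set $B$ avoiding both, put

$$\Delta_{ab}=\Lambda^{B\cup\{a\}}-\Lambda^{B\cup\{b\}},\qquad\Delta_{aa}=0.$$

Two disjoint choices of $B$ give the same value. Any two choices are disjoint from a third, so $\Delta_{ab}$ does not depend on $B$. It follows that $\Delta_{ab}+\Delta_{bc}=\Delta_{ac}$. Define

$$w_a=\frac1m\Big(\Lambda^E+\sum_{b\in E}\Delta_{ab}\Big).$$

Exchanging $b\in E$ for $c\notin E$ changes the bracket by $\Delta_{cb}+\Delta_{ac}-\Delta_{ab}=0$. Thus $w_a$ does not depend on $E$, and $(w_a)_a$ is exchangeable given $X$. Since $\Delta$ is antisymmetric,

$$\Lambda^E=\sum_{a\in E}w_a.$$

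Condition on $X=x$. By de Finetti's theorem, the $w_a$ are i.i.d. given a random law $\mu$. The empirical distribution of their sums over consecutive blocks of length $m$ converges to the convolution power $\mu^{*m}$. By Lemma 2(i), it also converges to the law of $\Lambda$ under $W_x$. This law is therefore an $m$th convolution power. Taking all $m$, we find that it is infinitely divisible for almost every $x$.

It remains to take $x=x_0$. Let $\mathcal W$ be the support of the law of $W_X$, viewed as a random element of $L^1(P_Y)$. Infinite divisibility is preserved under weak limits, so $\Lambda$ is infinitely divisible under every member of $\mathcal W$. Almost every $x_0$ satisfies $W_{x_0}\in\mathcal W$. ∎

## Appendix D: From likelihood ratios to channels

The implication (c)⇒(b) is essentially classical [11, 13]. We include a proof which handles null sets.

Choose $x_0,x_1,\dots$ such that (c) holds for every initial segment and the $W_{x_j}$ are dense in $\mathcal W$. Almost every sequence has both properties. Let $\Lambda$ now denote the infinite sequence of log-likelihood ratios.

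An infinitely divisible law on $\mathbb R^r$ has a unique $m$th convolution root, since its characteristic function has no zeros. The roots for different $r$ are therefore consistent. They define a law $\mu$ on $\mathbb R^{\mathbb N}$ such that $\mu^{*m}$ is the law of $\Lambda$ under $W_{x_0}$.

Let $\mathbb P_0$ be a coupling of $Y\sim W_{x_0}$ with $A^m\sim\mu^{\otimes m}$ under which $\Lambda(Y)=A_1+\dots+A_m$. Define

$$d\mathbb P_j=e^{\Lambda_j(Y)}\,d\mathbb P_0=\prod_{a=1}^me^{A_{a,j}}\,d\mathbb P_0.$$

Under $\mathbb P_j$, we have $Y\sim W_{x_j}$ and the $A_a$ are i.i.d. The density is a function of $A^m$ alone and also of $Y$ alone. Hence the conditional law $\kappa$ of $Y$ given $A^m$, and the conditional law $\kappa'$ of $A^m$ given $Y$, do not depend on $j$.

For $w=W_{x_j}$, it follows that $w\kappa'\kappa=w$ and that $w\kappa'$ is the $m$-fold product of its first marginal. Both properties are preserved by limits in total variation, so they hold for all $w\in\mathcal W$. Taking $Q_x$ to be the first marginal of $W_x\kappa'$ gives (1). This completes the proof of Theorem 1. ∎

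## Appendix E: Additive noise

We prove Corollary 2. Gaussian noise gives an infinitely divisible channel. If $e^{cN}$ is gamma distributed, let $Q$ multiply $e^{cx}$ by a gamma variable with the same scale and $1/m$ times the shape. The sum of $m$ such observations is sufficient and has the law of $e^{cY}$ given $x$. So this channel is infinitely divisible as well.

Conversely, let $e^\phi$ be the density of $N$ and suppose that $R^*=I$. For almost every $(x_0,x_1,x_2)$, the planar curve

$$\Lambda(y)=\big(\phi(y-x_1)-\phi(y-x_0),\ \phi(y-x_2)-\phi(y-x_0)\big)$$

maps $W_{x_0}$ to a law of the form $\mu*\mu$. We claim that

$$\Lambda_1'\Lambda_2''-\Lambda_2'\Lambda_1''\equiv0. \tag{7}$$

Otherwise this analytic function and $\Lambda_1'$ have only isolated zeros. Then $\mu*\mu$ has no atoms, so $\mu$ has none. Moreover, $\mu*\mu$ is carried by countably many graphs $\Gamma$ of strictly convex or strictly concave functions on intervals.

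Two distinct translates of such a graph meet in at most one point. Hence $\mu(\Gamma-w)>0$ for only countably many $w$, and

$$(\mu*\mu)(\Gamma)=\int\mu(\Gamma-w)\,\mu(dw)=0.$$

This contradiction proves (7).

Equation (7) holds for a set of triples of positive Lebesgue measure, and therefore for all triples by analyticity. Applying $\partial_{x_1}\partial_{x_2}^2$ at $x_1=x_2=0$ gives $\phi''\phi''''=(\phi''')^2$. Since $e^\phi$ is integrable, $\phi''\not\equiv0$. Thus $\phi''(y)=-ae^{cy}$ for constants $a\ne0$ and $c$.

If $c=0$, the noise is Gaussian. Otherwise $\phi(y)=-ac^{-2}e^{cy}+by+\text{const}$. Integrability forces $a>0$ and $b/c>0$, so $e^{cN}$ is gamma distributed. ∎

## Appendix F: Perfect realism

We prove Theorem 4 using the following result on entropic optimal transport [16, Section 4]. If $d\ge0$ is integrable under $P_X\otimes P_X$, then (3) has a unique minimizer $P$. Its density with respect to $P_X\otimes P_X$ is $\exp(\varphi(x)+\psi(y)-\lambda d(x,y))$, with real-valued measurable $\varphi$ and $\psi$.

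Our distortions are symmetric, so by uniqueness $P$ is symmetric and we may take $\psi=\varphi$. The optimal channel is thus positive, with

$$\imath(x,y)=\varphi(x)+\varphi(y)-\lambda d(x,y).$$

Suppose that a sequence of codes with perfect realism has losses tending to $\mathcal L_\lambda$. The laws of $(X_T,\hat Y_T)$ are tight, and $I[X_T,\hat Y_T]$ is at most the rate. Both terms of (3) are lower semicontinuous, so every limit point is a minimizer and equals $P$. The lower limit of the distortion is at least its value under $P$, so the upper limit of the rate is at most $I$. By Theorem 3, $P$ satisfies condition (c).

**Metrics.** The function $y\mapsto d(x_1,y)-d(x_0,y)$ is bounded. By (c), for almost every $(x_0,x_1)$ it is almost everywhere constant. By continuity, it is constant on the support of $P_X$. Evaluating at $y=x_0$ and $y=x_1$ gives $d(x_0,x_1)=0$, so the source is constant. The converse is trivial, and (ii) follows.

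**Squared error, necessity.** By restricting to the affine hull of the support, we may assume that the support affinely spans $\mathbb R^q$ with $q\ge1$. Put $\rho(dy)=e^{\varphi(y)-\lambda\|y\|^2}P_X(dy)$. Then

$$P(dx,dy)=e^{2\lambda x^\top y}\rho(dx)\rho(dy),\qquad W_x(dy)\propto e^{2\lambda x^\top y}\rho(dy). \tag{8}$$

The log-likelihood ratios are $\Lambda_j(y)=2\lambda(x_j-x_0)^\top y+\text{const}$. With positive probability, $x_1-x_0,\dots,x_q-x_0$ form a basis. By (c), some $W_{x_0}$ of the form (8) is therefore an infinitely divisible law on $\mathbb R^q$.

Let $B$ be the unit ball about $z$. For $x,y\in B$, we have $x^\top y\ge\|z\|^2-2\|z\|-1$. Since $P(B\times B)\le1$,

$$\rho(B)\le\exp\big(-\lambda(\|z\|^2-2\|z\|-1)\big).$$

Covering $\mathbb R^q$ by unit balls centered on a lattice, we obtain

$$\int e^{\lambda\|y\|^2/2}\,W_{x_0}(dy)<\infty.$$

An infinitely divisible law with nonzero Lévy measure has $\mathbb E\,e^{\alpha\|Y\|\log\|Y\|}=\infty$ for all sufficiently large $\alpha$ [18, Theorem 26.1]. Hence $W_{x_0}$ is Gaussian. It is nondegenerate because it has the same support as $P_X$. By (8), $P$ has a Lebesgue density whose logarithm is quadratic. So $P$, and with it $P_X$, is Gaussian.

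**Squared error, sufficiency.** Let $P_X$ be Gaussian, and again restrict to its affine hull. Replacing $P$ by the Gaussian law with the same mean and covariance preserves the marginals and the distortion, and does not increase the mutual information. By uniqueness, $P$ is Gaussian. Its channel is an affine map followed by Gaussian noise, which is infinitely divisible.

Take the codes of Theorem 2 and correct their output distribution by a maximal coupling as in Section 4.1. They have perfect realism, their rates have upper limit at most $I$, and $(X_T,\hat Y_T)$ converges to $P$. The marginals are fixed and have finite second moments, so the squared errors are uniformly integrable. The losses therefore converge to $\mathcal L_\lambda$. ∎
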